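# An algorithm for smooth convex minimization which requires polynomial time and $O(n^{1+\delta}L)$ bits of storage

Claude

*Autonomous unpublished manuscript*

Let $f$ be a convex function on the unit ball of $\mathbb R^n$, given by an oracle for its values. Suppose that $f$, its first two derivatives and the Lipschitz constant of its Hessian are bounded by $2^L$, where $L\ge\log_2 n$. For every fixed $\delta>0$ we give a randomized algorithm which minimizes $f$ to within $2^{-L}$ in time polynomial in $n$ and $L$, using $O(n^{1+\delta}L)$ bits of storage. With quasi-polynomial time, $nL(\log n)^{O(1)}$ bits suffice. To our knowledge, all earlier methods that make polynomially many oracle calls use at least order $n^2L$ bits.

*Key words:* Convex optimization, space complexity, oracle complexity, method of centers.

## 1. Introduction

We consider the problem

$$\min\ f(x)\qquad\text{s.t.}\quad x\in B,$$

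where $B$ is the closed euclidean unit ball in $\mathbb R^n$, and $f$ is convex and twice continuously differentiable on $B$. We call $f$ an *instance of size $(n,L)$* if $L\ge\log_2 n$ is a positive integer and, for all $x,y\in B$,

$$|f(x)|,\ \|\nabla f(x)\|,\ \|\nabla^2f(x)\|\le 2^L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le 2^L\|x-y\|.\tag{1.1}$$

Norms are 2-norms unless marked otherwise. To *solve* the instance is to find $x\in B$ with $f(x)\le\min_B f+2^{-L}$. The level sets of $f$ may be exponentially thin, and their corners need only be rounded at an exponentially small scale.

The function is given by an oracle. On input $x\in B$ and an integer $b$, the oracle returns $f(x)$ to within $2^{-b}$, and it answers a repeated call in the same way. The *precision* of an algorithm is the largest number of bits per number in a call or an answer. Its *time* counts bit operations and calls. Its *storage* counts all working memory outside the oracle, including scratch space and any random bits that are to be read again.

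Vaidya [16], building on Renegar's method of centers [14], solves a linear program by maintaining the inverse of an approximate Hessian, and shows that $O(L)$ bits per entry are adequate. This matrix records the shape of the current level set and occupies order $n^2L$ bits. The ellipsoid method and the faster cutting plane methods [3, 9] keep comparable data. When the constraints are given explicitly, the Hessian can be recomputed from the input, and Liu, Nguyen and Yang [11] run an interior point method in the space of a few vectors. For a general convex function no such formula for the shape is available.

Woodworth and Srebro [17] asked how the number of oracle calls needed for convex minimization depends on the storage. Gradient methods use $O(nL)$ bits, but their number of calls is exponential in $L$. The recursive cutting plane method of Blanchard, Zhang and Jaillet [6] uses $O(n^2L/p)$ bits and $O(nL/p)^p$ calls, for $1\le p\le n$. With polynomially many calls it therefore saves only a constant factor in storage. We prove the following.

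**Theorem 1.** *Let $h$ be an integer with $2\le h\le\log_2n$. There is a randomized algorithm which solves every instance of size $(n,L)$ with probability at least $0.9$, using*

$$h^{O(1)}\,n^{1+O(1/h)}\,L\ \text{ bits of storage},\qquad n^{O(h\log h)}L^{O(\log h)}\ \text{ time},$$

*and precision $h^{O(1)}L$. The implied constants are absolute.*

A constant $h$ gives polynomial time and $O(n^{1+\delta}L)$ bits. (For small $n$, add dummy variables.) The choice $h=\lfloor\log_2n\rfloor$ gives $nL(\log n)^{O(1)}$ bits, within a polylogarithmic factor of the length of the answer. The exponents in the time bound are large, and we make no claim of practical efficiency.

For nonsmooth functions, limited storage is known to force polynomially more calls than cutting plane methods make [5, 7, 12]. For the feasibility problem with a separation oracle the loss is much greater. Blanchard [4] shows that, over a wide range of accuracies $\varepsilon$, deterministic algorithms with $n^{2-\Omega(1)}$ bits and randomized algorithms with $n^{5/4-\Omega(1)}$ bits need $(1/\varepsilon)^{\Omega(1)}$ calls. Theorem 1 shows that the randomized bound does not carry over to smooth minimization.

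Condition (1.1) is needed in our proof. The question for arbitrary Lipschitz convex functions, including piecewise linear ones, is not settled here.

Section 2 is an overview, and Section 3 states the algorithm. Section 4 contains the main geometric argument, and Section 5 bounds the amount of stored data. Section 6 deals with matrices that are not stored, and Section 7 with centering. Section 8 treats precision. Section 9 adds up the storage and the time.

## 2. An overview

The outer loop is a method of centers. We keep a level set $P$, move to a point near its centroid, and lower the level. The centroid is found by a random walk, as in [3]. The walk stores one point, but it is fast only if we have a matrix $S$ whose ellipsoid approximates $P$ to within a polynomial factor. We cannot afford to store $S$.

Instead we store a few vectors, from which any entry of $S$ can be recomputed by calling the oracle. Let $\phi$ be a smooth convex potential whose level sets have the shape of $P$. The Hessian of $\phi$ at a stored point can be read by finite differences. So we look for points whose Hessians together determine the shape of $P$.

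If $P$ is close to an ellipsoid, one point suffices. If $P$ is close to a polytope, a random point sees almost no curvature. The minimizer of $\phi$ minus a random linear function sees curvature in every direction. But it may lie in a rounded corner, where the Hessian has many huge eigenvalues unrelated to the shape of $P$.

We break up such corners by averaging $N=D^h$ shifted copies of $\phi$. Each shift is a sum $v_{1\tau_1}+\dots+v_{h\tau_h}$, so only $hD$ random vectors are stored. We show that at the minimizer of the average minus a random linear function, each copy has at most one huge eigenvalue. A rank one correction removes that eigenvalue. Moreover, the corrected Hessians still see curvature in every direction. For piecewise linear functions the picture is that of a mixed subdivision [8]; our estimates bound the condition number of a typical cell.

Finding this minimizer is another instance of the original problem. We therefore minimize only over a subspace of dimension $k<n$, and obtain curvature in those $k$ directions. We show that $O(n/k)$ well chosen subspaces suffice. Ignoring the factors $hD$ and $L$, the storage satisfies

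$$M(n)\approx n^2/k+M(k).$$

Applying this repeatedly gives the exponents $2,\frac43,\frac87,\frac{16}{15},\dots$.

## 3. The algorithm

The algorithm reduces dimension $n$ to dimension $k$, and Theorem 1 will follow from the next statement. Bounds on storage and time hold on every run; a run that would exceed them is stopped and counted as a failure.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $k,h$ be integers with $1\le k<n$ and $1\le h\le2\log_2n$, and let $L\ge h\log_2n$. Suppose that a subroutine solves instances of size $(k,cL)$ with probability at least $0.9$, with storage $M'$, precision $b'$ and time $t'\ge2$. Then instances of size $(n,L)$ can be solved with probability at least $0.9$, with storage*

$$M'+O\big(h\,n^{c/h}\,n^2L/k+nb'+\log t'\big),$$

*precision $b'+O(L)$, and time $(n^hLb')^{O(1)}t'\log t'$.*

We assume these hypotheses until the end of the proof of Theorem 2. Rounding errors are postponed to Section 8.

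Set $\rho=4n$ and $a=1/(2hn\rho)$. Let $D$ be the least integer with $D^h\ge500n^2/a^2$, and let $N=D^h$. Then $D=O(n^{O(1/h)})$ and $N=n^{O(1)}$. In Section 4 we define a number $\Gamma=n^{O(h)}$ with $\Gamma\ge12n$. Put $\kappa=\Gamma^4$.

Let

$$F(x)=f(x)+\frac{\mu}{1-\|x\|^2},\qquad \mu=2^{-3L-5},\qquad P^\beta=\{x:\|x\|<1,\ F(x)\le\beta\},$$

and let $\beta^{\min}$ be the minimum of $F$. Shrinking a minimizer of $f$ by the factor $1-2^{-2L-3}$ shows that

$$\beta^{\min}\le\min_Bf+2^{-L-1}.$$

For $z$ in the interior of $P^\beta$, let $p(y)=\inf\{t>0:z+y/t\in P^\beta\}$ be the gauge. Fix a convex function $\psi$ that vanishes on $[0,\frac12]$, equals $t-1$ for $t\ge\frac32$, and has a Lipschitz second derivative. (Take $\psi''$ to be the triangular density on $[\frac12,\frac32]$.) The *potential* belonging to $(z,\beta)$ is the convex function

$$\phi(x)=\psi(p(x-z))+\|x-z\|^2/(12\rho),\qquad x\in\mathbb R^n.$$

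A *cluster* is a list of $hD+2$ vectors in $\mathbb R^n$: a base point $\bar x$, a vector $w$, and vectors $v_{ji}$ for $1\le j\le h$, $1\le i\le D$. For $\tau\in\{1,\dots,D\}^h$ put $v_\tau=\sum_jv_{j\tau_j}$. The *matrix of the cluster* is

$$R=\sum_\tau\big(A_\tau^{-1}+ww^{\mathrm T}\big)^{-1},\qquad\text{where}\quad A_\tau=\frac1N\nabla^2\phi(\bar x+v_\tau).\tag{3.1}$$

This definition respects affine changes of coordinates: under $x=z+Ty$, the matrix $R$ becomes $T^{\mathrm T}RT$.

For a positive definite $S$, write $E(S)=\{y:y^{\mathrm T}Sy\le1\}$. Each iteration starts with a level $\beta$, a point $z$, and a description of a matrix $S$ such that

$$z+\kappa^{-1}E(S)\subseteq P^\beta\subseteq z+\kappa E(S).\tag{3.2}$$

Initially $\beta=2^L+1$, $z=0$ and $S=I$. Then (3.2) holds because $\frac12B\subseteq P^\beta\subseteq B$. An iteration consists of the following steps.

(1) Using $S$, replace $z$ by an approximate centroid of $P^\beta$, and obtain a description of a matrix $T$ such that

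$$B\subseteq T^{-1}(P^\beta-z)\subseteq\rho B.\tag{3.3}$$

If $\beta-F(z)\le2^{-L-2}/(\rho+1)$, output $z$ and halt. Otherwise let $\phi$ be the potential belonging to $(z,\beta)$. Steps (2)–(4) are expressed in the coordinates $y$ given by $x=z+Ty$.

(2) Let $U$ consist of the first $k$ columns of $I$. Find a cluster that *covers* $U$, meaning that its matrix satisfies

$$\operatorname{tr}R\le\Gamma,\qquad\operatorname{tr}\big((U^{\mathrm T}RU)^{-1}\big)\le\Gamma.\tag{3.4}$$

Set $S':=R$.

(3) Obtain a number $\sigma>0$ and a description of an $n\times k$ matrix $U$ with orthonormal columns such that

$$U^{\mathrm T}S'U\preceq4n\sigma I,\qquad S'\succeq\frac{\sigma}{2n}(I-UU^{\mathrm T}).\tag{3.5}$$

(4) Find a cluster that covers $U$, and add its matrix to $S'$. If $\sigma<1/(4n\Gamma^2)$, return to step (3).

(5) Discard the descriptions of $S$ and $T$. The new $S$ is $T^{-\mathrm T}S'T^{-1}$. It is described by the present pair $(z,\beta)$ and the clusters just found, written in the original coordinates. Finally set $\beta:=\frac12(\beta+F(z))$.

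No $n\times n$ or $n\times k$ matrix is ever stored. By (3.1), the new description of $S$ does not refer to the old one. So the cost of recomputing an entry does not grow from one iteration to the next.

Clusters are found by repeated *trials*. In a trial we draw $g\in[-a,a]^k$ and $w,v_{ji}\in[-a,a]^n$, uniformly and independently. We use the subroutine to find the point $u\in\mathbb R^k$ that minimizes

$$\frac1N\sum_\tau\phi(Uu+v_\tau)-g^{\mathrm T}u.\tag{3.6}$$

We take $Uu$ as the base point, and test (3.4).

The analysis rests on three lemmas.

**Lemma 1.** *Suppose (3.3) holds, and let $\beta'=\frac12(\beta+F(z))$. Then*

$$\beta-F(z)\ge\frac{\beta-\beta^{\min}}{\rho+1},\qquad P^{\beta'}\supseteq z+\tfrac12(P^\beta-z).$$

**Lemma 2.** *Suppose (3.3) holds and (3.6) is minimized exactly. Then, with probability at least $0.7$, both traces in (3.4) are at most $\Gamma/2$.*

**Lemma 3.** *An iteration accepts at most $10n/k$ clusters, and at step (5) we have $\Gamma^{-6}I\preceq S'\preceq\Gamma^2I$.*

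Lemma 2 is proved in Section 4, Lemma 3 in Section 5, and Lemma 1 in Section 7.

In the coordinates $y$, the new level set lies between $\frac12B$ and $\rho B$, while $E(S')$ lies between $\Gamma^{-1}B$ and $\Gamma^3B$. So (3.2) is restored. By Lemma 1, each iteration multiplies $\beta-\beta^{\min}$ by at most $1-1/(2\rho+2)$. Hence the algorithm halts after $O(nL)$ iterations, and its output satisfies

$$f(z)\le F(z)\le\beta\le\beta^{\min}+2^{-L-2}\le\min_Bf+2^{-L}.$$

## 4. Shifted copies of the potential

In this section we prove Lemma 2, working in the coordinates $y$. By (3.3), the gauge is 1-Lipschitz and is at least $\|y\|/\rho$. Also $\|T\|\le1$, since $z+TB\subseteq B$. Thus $\phi$ is twice continuously differentiable (see Section 8), its Hessian is positive definite, and

$$\phi(0)=0,\qquad\phi(y)\ge\|y\|/\rho-1,\qquad\|\nabla\phi(y)\|\le2\ \text{ for }\|y\|\le6\rho.\tag{4.1}$$

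Let $V$ be the list of the vectors $v_{ji}$, and let

$$G(u,V)=\frac1N\sum_\tau\phi(Uu+v_\tau).$$

This function is convex in $(u,V)$. The minimizer $u=u(g,V)$ of (3.6) satisfies $\nabla_uG=g$, and it is continuously differentiable by the implicit function theorem.

We have $\|v_\tau\|\le\frac12$ and $\|g\|\le1/(2\rho)$. So (3.6) is at most $1$ at the origin, and at least $\|u\|/(2\rho)-\frac32$ everywhere. It follows that

$$\|u\|\le5\rho,\qquad\|\nabla\phi(Uu+v_\tau)\|\le2\quad\text{for all }\tau.\tag{4.2}$$

Write $A_\tau=N^{-1}\nabla^2\phi(Uu+v_\tau)$, $C_\tau=U^{\mathrm T}A_\tau U$ and $C=\sum_\tau C_\tau$. The Jacobian matrix of a map $\Theta$ is denoted by $\partial\Theta$.

**Lemma 4.** *Let $\Theta:[-a,a]^m\to\mathbb R^m$ be injective and continuously differentiable, with $\|\Theta(q)-q\|_\infty\le a/m$ for all $q$. Then the mean of $|\det\partial\Theta|$ over the cube is less than $3$.*

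**Proof.** The mean is the volume of the image divided by the volume of the cube. This ratio is at most $(1+1/m)^m$. □

The next lemma is a quantitative form of the fact that a monotone map has bounded variation. The volume argument is based on Minty's parametrization [13], as used by Alberti and Ambrosio [1]. Set

$$\Psi(g,V)=\big(u,\ \nabla_VG(u,V)\big),\qquad K=600h^2Dn^2\rho^2,\qquad\Lambda=(2K)^h,$$

where $u=u(g,V)$ and $\nabla_V$ is the partial gradient.

**Lemma 5.** *With probability at least $0.9$, $\|\partial\Psi(g,V)\|\le K$.*

**Proof.** Take two values of $(g,V)$, and let $\Delta$ denote the difference of corresponding quantities. Since $G$ is convex and $g=\nabla_uG$,

$$\langle\Delta g,\Delta u\rangle+\langle\Delta V,\Delta\nabla_VG\rangle\ge0.$$

So $\Psi$ is monotone. Its domain is a cube of dimension $m=k+hDn\le2hDn$, and $\|\Psi\|_\infty\le5\rho$ by (4.2).

Let $\lambda=a/(5\rho m)$. The map $q\mapsto q+\lambda\Psi(q)$ is injective by monotonicity, so Lemma 4 applies to it. Monotonicity also gives, for every $\xi$,

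$$\|(I+\lambda\,\partial\Psi)\xi\|^2\ge\|\xi\|^2+\lambda^2\|\partial\Psi\,\xi\|^2.$$

Thus every singular value of $I+\lambda\,\partial\Psi$ is at least $1$, and the largest is at least $\lambda\|\partial\Psi\|$. Hence the mean of $\|\partial\Psi\|$ is at most $3/\lambda\le K/10$. Apply Markov's inequality. □

Define the *energy* of a family of vectors $(q_\tau)$ in $\mathbb R^n$ to be $\mathcal E=\sum_\tau q_\tau^{\mathrm T}A_\tau^{-1}q_\tau$. The following lemma says that in a family of small energy, long vectors cannot cancel one another.

**Lemma 6.** *If $\|\partial\Psi\|\le K$, then every family $(q_\tau)$ satisfies*

$$\max_\tau\|q_\tau\|\le\Lambda\Big(\Big\|U^{\mathrm T}\sum_\tau q_\tau\Big\|+\sqrt{\mathcal E}\Big).$$

**Proof.** Fix $j$ and $i$, and move $v_{ji}$ with unit velocity $d$. The base point moves with some velocity $U\dot u$, where $\|\dot u\|\le K$. The point $Uu+v_\tau$ has velocity $\dot y_\tau=U\dot u+d$ if $\tau_j=i$, and $\dot y_\tau=U\dot u$ otherwise.

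Since $g$ is fixed, $U^{\mathrm T}\sum_\tau A_\tau\dot y_\tau=0$. The vector $\sum_{\tau_j=i}A_\tau\dot y_\tau$ is the derivative of one block of $\Psi$, so its length is at most $K$. Therefore

$$\sum_\tau\dot y_\tau^{\mathrm T}A_\tau\dot y_\tau=d^{\mathrm T}\sum_{\tau_j=i}A_\tau\dot y_\tau\le K.$$

By the Cauchy–Schwarz inequality,

$$d^{\mathrm T}\sum_{\tau_j=i}q_\tau+\dot u^{\mathrm T}U^{\mathrm T}\sum_\tau q_\tau=\sum_\tau\dot y_\tau^{\mathrm T}q_\tau\le\sqrt{K\mathcal E}.$$

As $d$ is an arbitrary unit vector,

$$\Big\|\sum_{\tau_j=i}q_\tau\Big\|\le K\Big(\Big\|U^{\mathrm T}\sum_\tau q_\tau\Big\|+\sqrt{\mathcal E}\Big).\tag{4.3}$$

Now fix an index $\pi$. Let $s_j$ be the sum of the $q_\tau$ over those $\tau$ that agree with $\pi$ in the first $j$ places. Apply (4.3), with $i=\pi_j$, to the family obtained by setting to zero every term that does not occur in $s_{j-1}$. Its energy is at most $\mathcal E$, so

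$$\|s_j\|+\sqrt{\mathcal E}\le2K\big(\|U^{\mathrm T}s_{j-1}\|+\sqrt{\mathcal E}\big).$$

Combining these inequalities for $j=1,\dots,h$ bounds $s_h=q_\pi$ as claimed. □

Next we show that no copy of $\phi$ dominates the others in two directions at once.

**Lemma 7.** *With probability at least $0.9$, none of the matrices $C_\tau C^{-1}$ has two eigenvalues greater than $\frac12$.*

**Proof.** Fix $V$ and $\tau$, and let $t=aN/(2k)$. Consider the map

$$\Theta(g)=g+\frac tN\,U^{\mathrm T}\nabla\phi\big(Uu(g,V)+v_\tau\big).$$

This is the gradient of the strictly convex function $G(u,V)+(t/N)\phi(Uu+v_\tau)$ of $u$, evaluated at $u(g,V)$. Since $g\mapsto u(g,V)$ is injective, so is $\Theta$. By (4.2), $\|\Theta(g)-g\|\le a/k$, and Lemma 4 applies.

The derivative of $u$ with respect to $g$ is $C^{-1}$, so $\partial\Theta=I+tC_\tau C^{-1}$. All eigenvalues of $C_\tau C^{-1}$ are positive. If two of them exceed $\frac12$, then $\det\partial\Theta>t^2/4$. This has probability at most $12/t^2=48k^2/(a^2N^2)$. The sum over the $N$ values of $\tau$ is at most $48/500$. □

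Let $\gamma=a/(10nN)$, and define

$$\Gamma=36nNK\Lambda^2/\gamma^2.$$

Since $K=n^{O(1)}$, we have $\Gamma=n^{O(h)}$.

**Proof of Lemma 2.** Let $e_\tau$ be a unit eigenvector for the largest eigenvalue of $A_\tau$. It does not depend on $w$, and one of its coordinates is at least $1/\sqrt n$ in absolute value. So $|e_\tau^{\mathrm T}w|<\gamma$ has probability at most $\gamma\sqrt n/a\le1/(10N)$. Thus, with probability at least $0.7$, the conclusions of Lemmas 5 and 7 hold and $|e_\tau^{\mathrm T}w|\ge\gamma$ for all $\tau$. Assume that this is so, and note that $\|w\|\le1$.

*Lower bound on $U^{\mathrm T}RU$.* Let $d\in\mathbb R^k$ be a unit vector, and put $q_\tau=A_\tau UC^{-1}d$. Then $U^{\mathrm T}\sum_\tau q_\tau=d$. The energy is $d^{\mathrm T}C^{-1}d$, which is at most $K$ because $C^{-1}$ is a block of $\partial\Psi$. By Lemma 6, $\|q_\tau\|\le2\Lambda\sqrt K$. Hence

$$\sum_\tau q_\tau^{\mathrm T}(A_\tau^{-1}+ww^{\mathrm T})q_\tau\le K+4NK\Lambda^2\le5NK\Lambda^2.$$

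By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_\tau(Ud)^{\mathrm T}q_\tau\Big)^2\le5NK\Lambda^2\;d^{\mathrm T}U^{\mathrm T}RUd.$$

So the second trace in (3.4) is at most $5nNK\Lambda^2\le\Gamma/2$.

*Each $A_\tau$ has at most one eigenvalue above $2\Lambda^2$.* Fix $\tau$, and let $C'=C-C_\tau$. Choose $X$ so that $X^{\mathrm T}CX=I$ and $X^{\mathrm T}C_\tau X=\operatorname{diag}(\lambda_i)$, with $\lambda_i\le\frac12$ for $i\ge2$. Then

$$C_\tau^{-1}=X\operatorname{diag}(1/\lambda_i)X^{\mathrm T},\qquad(C')^{-1}=X\operatorname{diag}\big(1/(1-\lambda_i)\big)X^{\mathrm T}.$$

Consider the hyperplane of vectors $q\in\mathbb R^n$ for which the first coordinate of $X^{\mathrm T}U^{\mathrm T}q$ vanishes. For such a $q$, and $d=U^{\mathrm T}q$,

$$d^{\mathrm T}(C')^{-1}d\le d^{\mathrm T}C_\tau^{-1}d\le q^{\mathrm T}A_\tau^{-1}q.$$

The second inequality holds because $A_\tau^{1/2}UC_\tau^{-1}U^{\mathrm T}A_\tau^{1/2}$ is an orthogonal projection.

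Define a family by $q_\tau=q$, and $q_\pi=-A_\pi U(C')^{-1}d$ for $\pi\ne\tau$. Then $U^{\mathrm T}\sum_\pi q_\pi=0$, and the energy is $q^{\mathrm T}A_\tau^{-1}q+d^{\mathrm T}(C')^{-1}d$. Lemma 6 gives

$$\|q\|^2\le2\Lambda^2\,q^{\mathrm T}A_\tau^{-1}q$$

on the hyperplane. The claim follows from the minimax characterization of eigenvalues.

*Upper bound on $R$.* Let $\xi=\alpha e_\tau+\xi'$ be a unit vector, with $\xi'\perp e_\tau$. Put $\theta=\xi^{\mathrm T}(A_\tau^{-1}+ww^{\mathrm T})\xi$. Then $(w^{\mathrm T}\xi)^2\le\theta$ and, by the claim, $\|\xi'\|^2\le2\Lambda^2\theta$. Since $|\alpha|\gamma\le|w^{\mathrm T}\xi|+\|\xi'\|$,

$$1\le|\alpha|+\|\xi'\|\le\frac{|w^{\mathrm T}\xi|+2\|\xi'\|}{\gamma}\le\frac{3\Lambda\sqrt{2\theta}}{\gamma}.$$

So each term of (3.1) has norm at most $18\Lambda^2/\gamma^2$, and $\operatorname{tr}R\le18nN\Lambda^2/\gamma^2\le\Gamma/2$. □

## 5. Bounding the number of clusters

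We first describe step (3), which uses the familiar local search for a submatrix of large determinant. Let $Z=(S')^{-1}$. Start with any set $J$ of $k$ indices. As long as exchanging one index multiplies $\det Z_{JJ}$ by more than $2$, make the exchange.

For the final $J$, let $Z_J$ consist of the columns of $Z$ indexed by $J$, and let $U$ be its Gram–Schmidt orthonormalization. Put

$$W=Z-Z_JZ_{JJ}^{-1}Z_J^{\mathrm T},\qquad\sigma=1/\max_jW_{jj}.$$

**Lemma 8.** *We have $U^{\mathrm T}S'U\preceq2n\sigma I$ and $S'\succeq(\sigma/n)(I-UU^{\mathrm T})$.*

**Proof.** Let $j\notin J$ attain the maximum. Deleting $i\in J$ multiplies $\det Z_{JJ}$ by $(Z_{JJ}^{-1})_{ii}$. Adding $j$ then multiplies it by at least $W_{jj}$, since a Schur complement can only increase when fewer indices are eliminated. Therefore $(Z_{JJ}^{-1})_{ii}\le2\sigma$ for all $i\in J$, and $Z_{JJ}\succeq I/(2k\sigma)$. For $x=Z_J\alpha$ this gives

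$$x^{\mathrm T}S'x=\alpha^{\mathrm T}Z_{JJ}\alpha\le2k\sigma\|Z_{JJ}\alpha\|^2\le2k\sigma\|x\|^2.$$

For the second assertion, take any $x$ and let $y=(I-UU^{\mathrm T})x$. Then $y^{\mathrm T}Zy=y^{\mathrm T}Wy\le(n/\sigma)\|y\|^2$. Combine this with

$$\|y\|^4=(x^{\mathrm T}y)^2\le(x^{\mathrm T}S'x)(y^{\mathrm T}Zy).\qquad\square$$

Thus (3.5) holds with a factor of $2$ to spare.

**Proof of Lemma 3.** A cluster that covers $U$ has $R\preceq\Gamma I$ and $U^{\mathrm T}RU\succeq\Gamma^{-1}I$. Let $Y=S'+\Gamma^{-2}I$.

Consider a pass through steps (3) and (4) with $\sigma<1/(4n\Gamma^2)$. By (3.5), $U^{\mathrm T}YU\preceq2\Gamma^{-2}I$. Hence $U^{\mathrm T}RU\succeq(\Gamma/2)U^{\mathrm T}YU$, and $Y^{-1}R$ has $k$ eigenvalues that are at least $\Gamma/2$. So adding $R$ multiplies $\det Y$ by at least $(\Gamma/2)^k\ge\Gamma^{k/2}$.

Initially $\det Y\ge\Gamma^{-2n}$, and after $r$ such passes $Y\preceq(r+2)\Gamma I$. Thus

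$$\Gamma^{kr/2}\le\big((r+2)\Gamma^3\big)^n.$$

This fails for $r=\lfloor8n/k\rfloor+1$, because then $r+2\le\Gamma$. Counting also the first and the last cluster, there are at most $8n/k+2\le10n/k$ clusters. In particular $S'\preceq10n\Gamma I\preceq\Gamma^2I$.

In the last pass $\sigma\ge1/(4n\Gamma^2)$. Write a unit vector as $x=x'+x''$, with $x'$ in the range of $U$ and $x''$ orthogonal to it. If $\|x''\|\ge1/(4\Gamma)$, then (3.5) gives

$$x^{\mathrm T}S'x\ge1/(128n^2\Gamma^4)\ge\Gamma^{-6}.$$

Otherwise $\|x'\|\ge\frac12$, and the last cluster satisfies

$$\|R^{1/2}x\|\ge\tfrac12\Gamma^{-1/2}-\Gamma^{1/2}/(4\Gamma)=\tfrac14\Gamma^{-1/2}.$$

In either case the final $S'$ has $x^{\mathrm T}S'x\ge\Gamma^{-6}$. □

## 6. Computing with matrices that are not stored

Call a matrix *available* if there is a procedure that returns any requested entry, with the same value each time. Linear algebra in small space is studied in [11]. The following standard method is enough here.

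**Lemma 9.** *The determinant of an available integer matrix $A$ of order at most $n$, with $O(L)$-bit entries, can be computed exactly with $(nL)^{O(1)}$ requests and operations, and $O(nL)$ additional bits of storage.*

**Proof.** The determinant has $O(nL)$ bits. It is determined by its residues modulo $O(nL)$ primes greater than $n$, each having $O(\log(nL))=O(L)$ bits. For one prime, compute $\operatorname{tr}A^j$ for $j\le n$ by applying $A$ repeatedly to each coordinate vector in turn. Newton's identities then give the determinant. This keeps $O(n)$ residues. Treat the primes one at a time, updating the result by the Chinese remainder theorem. □

An entry of an inverse or of a Schur complement is a ratio of two determinants. An entry of a Cholesky factor is obtained from three determinants and a square root. An entry of a sum or a product is accumulated term by term. So each of these operations turns available matrices into an available matrix, at the cost of a polynomial factor in time and $O(nL)$ additional bits.

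This applies to (3.1), and to the matrix $U=Z_JX^{-\mathrm T}$ of Section 5, where $XX^{\mathrm T}$ is the Cholesky factorization of $Z_J^{\mathrm T}Z_J$. Only $J$ and $\sigma$ are stored in step (3). The eigenvalues of $Z$ lie between $2^{-O(L)}$ and $2^{O(L)}$ (see Section 8), so the local search makes $O(nL)$ exchanges.

## 7. Centering

We now describe step (1). It uses two known facts.

(a) If a convex body $P\subseteq\mathbb R^n$ has centroid $\bar z$ and covariance matrix $\Sigma$, then $B\subseteq\Sigma^{-1/2}(P-\bar z)\subseteq(n+1)B$ [10, Theorem 4.1].

(b) Let $p$ be convex and $\kappa$-Lipschitz, let $0<\eta\le1/(n\kappa)$, and let $\ell\ge1$. Consider the lazy nearest neighbour Metropolis walk on $\eta\mathbb Z^n\cap[-\ell,\ell]^n$ with weights $e^{-p}$. From any start, it comes within total variation distance $\varepsilon\le\frac12$ of its stationary distribution in $(n\ell/\eta)^{O(1)}\log(1/\varepsilon)$ steps [2].

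By Section 6, a matrix $T_0$ with $T_0^{\mathrm T}ST_0=I$ is available. Let $P=T_0^{-1}(P^\beta-z)$, let $\Sigma$ be its covariance matrix, and let $p$ be its gauge. By (3.2), $p$ is $\kappa$-Lipschitz and $p(y)\ge\|y\|/\kappa$.

Since $e^{-p(y)}=\int_0^\infty e^{-t}\,\mathbf 1[y\in tP]\,dt$, a random vector with density proportional to $e^{-p}$ is distributed as $tx$. Here $x$ is uniform in $P$, and $t$ is an independent gamma variable of shape $n+1$. Its first and second moments are those of $x$, multiplied by $n+1$ and $(n+1)(n+2)$ respectively.

Suppose we want these moments to within $\varepsilon$. The tails of the density are exponential, and it varies by a factor of at most $e^{\eta\kappa\sqrt n}$ over a grid cell. So we may restrict it to a grid with $\ell$ and $1/\eta$ polynomial in $n\kappa/\varepsilon$. We then average over independent walks and apply Hoeffding's inequality.

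Thus any coordinate of the centroid of $P$, and any entry of $\Sigma$, can be estimated to within $\varepsilon$ using $(n\kappa/\varepsilon)^{O(1)}r$ evaluations of $p$, with failure probability at most $2^{-r}$. Only a grid point, a running sum and some counters are stored.

Independent estimates of the same entry will differ, whereas Lemma 9 needs identical answers. We use the randomly shifted rounding of Saks and Zhou [15]. Let

$$\nu=\frac1{10n(n+1)^2\kappa^2}.$$

Draw $\zeta$ uniformly from $[0,\nu)$, once per iteration, and store it. Define

$$\tilde\Sigma_{ij}=\nu\lfloor(\Sigma_{ij}+\zeta)/\nu\rfloor.$$

Let $Q=O(nL)$ bound the number of iterations, and take $\varepsilon=\nu/(200n^2Q)$. Except with probability $1/(100Q)$, every number $\Sigma_{ij}+\zeta$ is at distance more than $\varepsilon$ from $\nu\mathbb Z$. In that case every estimate accurate to within $\varepsilon$ rounds to $\tilde\Sigma_{ij}$. So $\tilde\Sigma$ is available, with error probability at most $2^{-r}$ per request.

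Since $P\supseteq\kappa^{-1}B$, fact (a) gives $\Sigma\succeq I/((n+1)\kappa)^2$. Hence $0.9\Sigma\preceq\tilde\Sigma\preceq1.1\Sigma$. We also estimate the centroid once, to within $\nu$ in each coordinate. The error of this estimate $\tilde z$ has length at most $0.1$ after multiplication by $\Sigma^{-1/2}$.

Replace $z$ by $z+T_0\tilde z$. Let $T=\frac23T_0X$, where $XX^{\mathrm T}$ is the Cholesky factorization of $\tilde\Sigma$. By (a),

$$1.2B\subseteq T^{-1}(P^\beta-z)\subseteq3nB.$$

This gives (3.3) with room to spare.

**Proof of Lemma 1.** Let $x^*$ minimize $F$. By (3.3), the point $x'=z-(x^*-z)/\rho$ lies in $P^\beta$. Since $z=(x^*+\rho x')/(\rho+1)$, convexity gives $F(z)\le(\beta^{\min}+\rho\beta)/(\rho+1)$. This is the first assertion. The second holds because $F(\frac12(x+z))\le\beta'$ for every $x\in P^\beta$. □

## 8. Precision of arithmetic operations

### 8.1. Derivatives and eigenvalues

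The level $\beta$ never exceeds $2^L+1$. So $1-\|x\|^2\ge\mu/(2^{L+1}+1)$ on $P^\beta$, and points violating this bound can be rejected without an oracle call. By (1.1), the first two derivatives of $F$ and the Lipschitz constant of its Hessian are $2^{O(L)}$ on $P^\beta$.

By the initialization and the halting test, every pair $(z,\beta)$ whose gauge is used satisfies $\beta-F(z)\ge2^{-O(L)}$. For $x$ on the boundary of $P^\beta$, convexity gives

$$\nabla F(x)^{\mathrm T}(x-z)\ge\beta-F(z)\ge2^{-O(L)}.\tag{8.1}$$

Hence $P^\beta$ contains a ball of radius $2^{-O(L)}$ about $z$. Convexity also gives

$$|F(z+t(x-z))-\beta|\ge|t-1|\,(\beta-F(z))$$

for $t\ge0$ in the domain. So bisection evaluates the gauge to within $2^{-b}$, at any argument of length $2^{O(L)}$, using precision $b+O(L)$.

The gauge is defined by the equation $F(z+y/p(y))=\beta$. By (8.1) and the implicit function theorem, $p$ is twice continuously differentiable away from the origin. On the set $p=1$, its first two derivatives are rational expressions in $y$, $\nabla F$ and $\nabla^2F$, whose denominators are powers of the left side of (8.1). By homogeneity, these derivatives and the local Lipschitz constant of $\nabla^2p$ are $2^{O(L)}$ wherever $p\ge\frac12$. Elsewhere $\psi(p)=0$.

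It follows that, in the original coordinates,

$$I/(6\rho)\preceq\nabla^2\phi\preceq2^{O(L)}I,$$

and $\nabla^2\phi$ has Lipschitz constant $2^{O(L)}$. Second differences therefore give its entries to within $2^{-b}$, using precision $O(b+L)$.

By (3.3), the singular values of $T$ lie between $2^{-O(L)}$ and $1$. Also $N,\Gamma=2^{O(L)}$, because $L\ge h\log_2n$. Consequently every matrix that we invert or factor has all its singular values between $2^{-O(L)}$ and $2^{O(L)}$. The constants do not depend on the iteration.

### 8.2. Rounding errors

Within an iteration, the matrix operations of Section 6 are nested to a bounded depth. By Section 8.1, each of them magnifies small errors by at most $2^{O(L)}$. So for any constant $c_1$, $O(L)$ bits suffice to make all their errors smaller than $2^{-c_1L}$.

We take the rounded $z$ and $T$ as the definitions of $z$ and $T$, and they still satisfy (3.3). The local search is run exactly on a rounded $Z$, and the spare factor in Lemma 8 preserves (3.5). Each walk in Section 7 has length $(n\kappa L)^{O(1)}=2^{O(L)}$. So errors of $2^{-c_1L}$ in its transition probabilities cause negligible bias when $c_1$ is large.

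In a trial, we truncate $U$, $g$, $w$ and the $v_{ji}$ to $O(L)$ bits. The function (3.6) is then still convex. Restricted to $\|u\|\le6\rho$ and rescaled to the unit ball, it is an instance of size $(k,O(L))$. Its values can be computed to $b'$ bits using precision $b'+O(L)$ for $f$.

This function is strongly convex with modulus $2^{-O(L)}$. So if $c$ is large enough and the subroutine succeeds, it returns a point within $2^{-c_1L}$ of the exact minimizer in Lemma 2. The cluster is then converted to the original coordinates and stored to $O(L)$ bits. For large $c_1$, its two traces differ from those of the exact cluster by at most $1$.

We compute the traces of the stored cluster to within $1$, and accept it if both results are at most $3\Gamma/4$. An accepted cluster therefore satisfies (3.4), whatever the subroutine has done. By Lemma 2, a trial is accepted with probability at least $0.7\cdot0.9>0.6$.

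Finally, the halting test, the decrease of $\beta-\beta^{\min}$ and the restoration of (3.2) all tolerate errors of $2^{-c_1L}$. Since (3.2) is established afresh in every iteration, errors do not accumulate.

## 9. Storage and running time

**Proof of Theorem 2.** There are $O(nL)$ iterations, and each accepts $O(n/k)$ clusters. Allow $O(L)$ trials for each cluster.

Suppose first that every request for an entry of $\tilde\Sigma$ is answered correctly. Then the subroutine always sees a consistent oracle. The probability that some cluster is not found is at most $0.01$, since $\log(n^2L)=O(L)$. If all are found, the output is correct by Section 3.

By Section 7, the probability that some shift $\zeta$ is unsuitable is at most $0.01$. The number of requests for entries of $\tilde\Sigma$ is at most $(nLb')^{O(1)}t'$, and we may assume $b'\le t'$. So with $r=O(L+\log t')$, the probability that any estimate fails is at most $0.01$. The total failure probability is less than $0.1$.

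An entry of $S$ costs time $(nL)^{O(1)}$, and an entry of $\tilde\Sigma$ costs $(n\kappa L)^{O(1)}r$. As $\kappa=n^{O(h)}$, the total time is $(n^hLb')^{O(1)}t'\log t'$.

At any moment we store the clusters of two consecutive iterations and the data of one trial. By Lemma 3 these occupy $O((n/k)\cdot hD\cdot nL)$ bits. A bounded number of the procedures of Sections 6 and 7 are active at once, and together they use $O(nL+\log t')$ bits. Answering a call of the subroutine takes $O(nb')$ more bits, and the subroutine itself uses $M'$. The bound on precision was shown in Section 8. □

**Proof of Theorem 1.** Let $s=\lceil\log_2h\rceil$. For $0\le i\le s$ put

$$n_i=\big\lceil n^{(1-2^{-i})/(1-2^{-s})}\big\rceil,\qquad L_i=c^{s-i}hL,$$

where we take $c$ to be an integer. Then $n_0=1$, $n_s=n$ and $L_i=h^{O(1)}L$. We regard the given instance as one of size $(n_s,L_s)$.

An instance of size $(1,L_0)$ is solved by ternary search, with storage and precision $O(L_0)$. For $i\ge1$ we have $n_i\ge\sqrt n$, so $h\le2\log_2n_i$. Also $L_i\ge h\log_2n_i$. Hence Theorem 2 reduces size $(n_i,L_i)$ to size $(n_{i-1},L_{i-1})$. A level with $n_i=n_{i-1}$ is skipped.

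The precision is $O(\sum_iL_i)=h^{O(1)}L$. By induction, the logarithm of the time at every level is $O(s(h\log n+\log L))$, and each level multiplies the time by $(n^hL)^{O(1)}$. So the total time is $n^{O(h\log h)}L^{O(\log h)}$.

Since $2(1-2^{-i})-(1-2^{-(i-1)})=1$,

$$n_i^2/n_{i-1}\le4n^{1/(1-2^{-s})}\le4n^{1+2/h}.$$

Each of the $s$ levels therefore adds $h^{O(1)}n^{1+(c+2)/h}L$ bits of storage. The theorem follows. □
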